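# The size of convex hull representations for integer recourse: Near-optimal lower bounds when scenarios overlap in at most one variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders' decomposition extends to integer recourse when each scenario is convexified by cuts that are functions of the first-stage variables. We ask whether auxiliary variables shared among the scenarios can replace most of these cuts. We study the simplest case, in which each scenario has one binary recourse variable, switched on by any member of a given set of first-stage variables. The convex hull is then the stable set polytope of a bipartite graph with $\nu$ nodes and edge set $E$, and it has one cut per edge. We prove that if any two scenarios have at most one first-stage variable in common, then every exact linear extended formulation of this hull has $\Omega(|E|/\log\nu)$ inequalities. For projective planes the bound is $\Omega(\nu^{3/2}/\log\nu)$, which is optimal up to the logarithm. The best earlier lower bound known to us for any bipartite graph is $\Omega(\nu\log\nu)$. We give a weaker bound for larger overlaps when a fixed complete bipartite subgraph is excluded, and we show that sharing does save a polynomial factor for sufficiently dense random scenarios.

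**Key words:** Stochastic programming; Integer recourse; Benders' decomposition; Extension complexity; Stable set polytope; Nonnegative rank

## 1. Introduction

Sherali and Fraticelli (2002) showed that a two-stage program with binary first-stage variables $x$ and mixed 0–1 recourse variables $y$ can be solved by ordinary Benders' decomposition, once a certain convex hull $Z$ has been written as

$$Z=\{(x,y): Gx+Hy+Fw\ge f\ \text{ for some } w\}. \tag{1}$$

They also showed that the scenarios may be convexified separately, and that the required cuts can be generated as functions of $x$ and re-used. Transferring work between subproblems is likewise the theme of Carøe and Tind (1997), Sen and Higle (2005), and Gade et al. (2014).

These methods raise a structural question. Separate convexification gives a system whose size is the sum of the sizes for the individual scenarios. The variables $w$ in (1), however, may serve many scenarios at once. How much can this save? The answer cannot be found by adding lower bounds for single scenarios, since savings occur even for Cartesian products of polytopes (Liu, 2026).

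We study this question for fixed-charge recourse. Scenario $s$ has a set $N_s$ of first-stage variables and one binary variable $y_s$, which must equal one if any variable in $N_s$ is positive. The re-usable cuts are $y_s\ge x_i$ for $i\in N_s$. After $y$ is complemented, $Z$ is the stable set polytope of a bipartite graph, and every bipartite graph without isolated nodes arises in this way.

The least number of inequalities in a representation of a polytope with auxiliary variables, equations being free, is its *extension complexity*, denoted by $\operatorname{xc}$. For stable set polytopes of bipartite graphs with $\nu$ nodes, Aprile et al. (2017) proved the upper bound $O(\nu^2/\log\nu)$. They also proved, by a rectangle covering argument, the lower bound $\Omega(\nu\log\nu)$ for incidence graphs of projective planes. To our knowledge, no lower bound of the form $\nu^{1+c}$ with $c>0$ was known. Counting arguments such as that of Rothvoss (2013) do not give one, because a system with $O(\nu)$ inequalities already has as many coefficients as the graph has possible edges.

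The same problem arises for the convex hull of the incidence vectors of the edges of a graph (Fiorini et al., 2013). Hrubeš and Talebanfard (2021) showed that a bound $O(\nu^c)$ for these *edge polytopes* of bipartite graphs would give every 0–1 polytope in dimension $d$ a formulation of size $O(2^{cd/2})$.

Our main result, Theorem 1, is that

$$\operatorname{xc}(Z)=\Omega(|E|/\log\nu)$$

for *every* bipartite graph without a four-cycle, where $E$ is the edge set. The usual description has $|E|+\nu$ inequalities, so in this class sharing saves at most a logarithmic factor. For projective planes the exponent is therefore exactly $3/2$.

A classical counterpart is the theorem of Nechiporuk (1969), that monotone circuits cannot economize on disjunctions having pairwise at most one common variable. Mehlhorn (1979) and Pippenger (1980) extended it to graphs that exclude a fixed complete bipartite subgraph. Linear formulations allow cancellation, and we shall see that the analogous extension is false for them.

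Section 2 states the model and its matrix form. Section 3 proves a rank inequality on which the lower bounds rest, and derives the main theorem. Section 4 treats larger overlaps, gives a construction that does share cuts, and applies both to random scenarios. Section 5 concludes. All logarithms are to base two unless written as $\ln$.

## 2. Convex hull representations for fixed-charge recourse

Let there be $n$ first-stage variables and $S$ scenarios with probabilities $p_s>0$. Let $N_1,\dots,N_S$ be nonempty sets whose union is $I=\{1,\dots,n\}$. Consider the problem

$$
\begin{aligned}
\mathbf P:\quad \text{Minimize}\quad & cx+\sum_{s}p_sy_s\\
\text{subject to}\quad & |N_s|\,y_s\ge\sum_{i\in N_s}x_i\quad\text{for } s=1,\dots,S,\\
& x\in\{0,1\}^n,\quad y\in\{0,1\}^S .
\end{aligned}\tag{2}
$$

Put $\nu=n+S$ and $E=\{(i,s):i\in N_s\}$. We call the members of $E$ *links*, and say that scenario $s$ *contains* $i$ when $i\in N_s$. Following Sherali and Fraticelli, let $Z$ be the convex hull of the feasible set when $x$ is relaxed to $[0,1]^n$ and $y$ remains binary.

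**PROPOSITION 1.** *The polytope $Z$ has binary vertices, and*

$$Z=\{(x,y):\ x\ge0,\ y\le 1,\ y_s\ge x_i\ \text{ for all }(i,s)\in E\}. \tag{3}$$

*Proof.* The inequalities in (3) hold at every feasible point with binary $y$. Conversely, take a point satisfying them. For $\tau\in(0,1]$, round its coordinates to one if they are at least $\tau$, and to zero otherwise. The rounded points are feasible for (2), and their average over $\tau$ is the given point. □

Thus separate convexification of the scenarios already gives the whole hull. Since $Z$ has dimension $\nu$,

$$\nu<\operatorname{xc}(Z)\le |E|+\nu. \tag{4}$$

**EXAMPLE 1.** If $N_s=I$ for all $s$, the $nS$ cuts in (3) can be replaced by the $n+S$ inequalities $x_i\le w\le y_s$. One shared variable then removes nearly all the cuts.

We use the factorization theorem of Yannakakis (1991), in the form given by Fiorini et al. (2015). Take a polytope of positive dimension and any finite system describing it, possibly with redundant inequalities. Its extension complexity equals the nonnegative rank of the matrix of slacks of these inequalities at its vertices.

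For $A\subseteq I$, let $x$ be the incidence vector of $A$ and let $y$ be the optimal recourse. The slacks of the cuts at this vertex form the vector $\sigma_A\in\mathbb R^E$, where

$$\sigma_A(i,s)=\begin{cases}1&\text{if } A\cap N_s\neq\emptyset\text{ and } i\notin A,\\0&\text{otherwise.}\end{cases} \tag{5}$$

Let $\mathcal G$ be a smallest set of nonnegative vectors in $\mathbb R^E$ whose conical hull contains every $\sigma_A$. We call its members *generators* and write $r=|\mathcal G|$. The factorization theorem gives

$$r\le\operatorname{xc}(Z). \tag{6}$$

For $g\in\mathcal G$, let $g_s\in\mathbb R^{N_s}$ be the block belonging to scenario $s$, and put $J(g)=\{s:g_s\ne0\}$. Call $g$ *usable* for $A$ if it vanishes wherever $\sigma_A$ does. Only usable generators can have positive coefficients in a representation of $\sigma_A$. By (5), a usable generator satisfies

$$A\cap N_s\ne\emptyset\quad\text{for all } s\in J(g), \tag{7a}$$

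$$g(i,s)=0\quad\text{for all }(i,s)\in E\text{ with } i\in A. \tag{7b}$$

## 3. A lower bound for scenarios that overlap in at most one variable

The idea is to select many variables inside one scenario $t$. Any other scenario sees at most one of them. If it sees $i$, its block of (5) imposes a linear condition on the coefficients of the generators associated with $i$. When these generators are few, the conditions from the other scenarios usually imply the corresponding condition for $t$. This produces one independent vector in the block of $t$ for each selected variable.

### 3.1. A RANK INEQUALITY

This subsection needs no assumption on the overlaps. Give each generator $g$ a *label*, consisting of a set $O(g)$ of first-stage indices and a set $P(g)$ of scenarios. For now the labels are arbitrary. Define

$$U_s=\operatorname{span}\big(\{\mathbf 1\}\cup\{g_s:s\in P(g)\}\big)\subseteq\mathbb R^{N_s},$$

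$$\mathcal G_i=\{g:i\in O(g)\},\qquad W_i=\mathbb R^{\mathcal G_i}\times\mathbb R .$$

The total dimension of these spaces satisfies

$$\Delta:=\sum_s\dim U_s+\sum_i\dim W_i\le\nu+\sum_{g\in\mathcal G}\big(|O(g)|+|P(g)|\big). \tag{8}$$

Let $\delta_i$ denote the $i$th unit vector. For each link $(i,s)$, define the linear map

$$\varphi_{is}:W_i\to\mathbb R^{N_s}/U_s,\qquad \varphi_{is}(w,\tau)=\sum_{g\in\mathcal G_i}w_gg_s+\tau\delta_i \pmod{U_s}.$$

Now fix a scenario $t$ and a set $A\subseteq N_t$. For $i\in A$, put

$$\Lambda(i)=\{s\ne t: A\cap N_s=\{i\}\}.$$

We use two terms, both relative to the pair $(t,A)$.

* A generator $g$ *spoils* $i$ if $g$ is usable for $A$, $i\notin O(g)$, and $J(g)\setminus P(g)$ meets $\Lambda(i)$.
* The index $i$ is *forced* if every vector of $W_i$ that is annihilated by $\varphi_{is}$ for all $s\in\Lambda(i)$ is also annihilated by $\varphi_{it}$.

**PROPOSITION 2.** *At most $\dim U_t$ indices of $A$ are forced and are spoiled by no generator.*

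*Proof.* Write $\sigma_A=\sum_g w_gg$ with $w\ge0$, and let $i$ be forced and unspoiled. For $s\in\Lambda(i)$, the block of $\sigma_A$ at $s$ is $\mathbf 1-\delta_i$. Hence

$$\sum_{g\in\mathcal G_i}w_gg_s+\delta_i=\mathbf 1-\sum_{g\notin\mathcal G_i}w_gg_s .$$

Each nonzero term of the last sum has $s\in P(g)$, since otherwise $g$ would spoil $i$. The right-hand side therefore lies in $U_s$. Thus $((w_g)_{g\in\mathcal G_i},1)$ is annihilated by $\varphi_{is}$ for every $s\in\Lambda(i)$. Since $i$ is forced,

$$v^i:=\sum_{g\in\mathcal G_i}w_gg_t+\delta_i\in U_t .$$

By (7b), the restriction of $v^i$ to $A$ is $\delta_i$. The vectors $v^i$ are consequently linearly independent. □

### 3.2. CHOICE OF THE LABELS

For the rest of Section 3, assume that

$$|N_s\cap N_t|\le1\quad\text{for all } s\ne t. \tag{9}$$

For each scenario $t$, let $A_t$ be a uniformly random subset of $N_t$. We call a link $(i,t)$ spoiled, or forced, if $i\in A_t$ and $i$ has that property relative to $(t,A_t)$. Put $K=\lceil2\log\nu\rceil+2$.

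**PROPOSITION 3.** *Under (9), each generator has a label, independent of the sets $A_t$, with $|O(g)|+|P(g)|\le2K+2$, such that the expected number of links it spoils is at most an absolute constant $C$.*

*Proof.* Write $J=J(g)$. Call $t$ *eligible* if $N_s$ meets $N_t$ for every $s\in J\setminus\{t\}$. For eligible $t$, define

$$T_t=N_t\cap\bigcup_{s\in J\setminus\{t\}}N_s,\qquad m_t=|T_t|.$$

By (9), every scenario in $J\setminus\{t\}$ contains exactly one index of $T_t$. By (7a), if $g$ is usable for $A_t$, then $t$ is eligible and $T_t\subseteq A_t$. Moreover, $g$ can spoil $(i,t)$ only for $i\in T_t$. Whatever the label, the expected number of links at an eligible $t$ that $g$ spoils is thus at most

$$m_t2^{-m_t}. \tag{10}$$

For an integer $m\ge0$, let $O_m$ consist of the indices contained in at least $m+2$ scenarios of $J$. Let $P_m$ consist of the scenarios of $J$ that contain no index of $O_m$. We claim that if $t$ is eligible and $m_t\le m$, then

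$$O_m\subseteq T_t,\qquad |P_m|\le m(m+1)+1. \tag{11}$$

Indeed, an index $i\in O_m$ lies in at least $m+1$ scenarios of $J\setminus\{t\}$. Two of them contain the same index of $T_t$, and by (9) that index is $i$. Also, each scenario of $P_m\setminus\{t\}$ contains an index of $T_t\setminus O_m$, and each such index lies in at most $m+1$ scenarios of $J$. This proves (11).

Call an index of $T_t$ *multiple* if it lies in at least two scenarios of $J\setminus\{t\}$. We divide the eligible scenarios into three classes.

*Class 1: $m_t>K$.* Here (10) is at most $2^{-m_t/2}\le1/\nu$. The class contributes at most one in total.

*Class 2: $m_t\le K$, and $T_t$ has at least two multiple indices.* Fix a value $m=m_t$ that occurs in this class. Suppose that $i\in T_t\setminus O_m$ is multiple. A scenario of $J\setminus\{t\}$ containing $i$ contains no other index of $N_t$. Since $O_m\subseteq N_t$, that scenario belongs to $P_m$.

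Every multiple index therefore lies in $O_m$ or is the common index of two scenarios of $P_m$. By (11), there are $O(m^4)$ such indices, and their list does not depend on $t$. Two of them determine $t$, by (9). Hence $O(m^8)$ scenarios of this class have $m_t=m$. By (10), the class contributes

$$O\Big(\sum_{m\ge2}m^92^{-m}\Big)=O(1).$$

*Class 3: $m_t\le K$, and $T_t$ has at most one multiple index.* If this class is empty, give $g$ the empty label. Otherwise set $O(g)=O_K$ and $P(g)=P_K$.

To bound the size of this label, take any $t$ in the class. All indices of $O_K$ are multiple, so $|O_K|\le1$. The nonmultiple indices of $T_t$ account for at most $K$ members of $P_K$, and $t$ itself for at most one. The multiple index, if there is one, either belongs to $O_K$ or accounts for at most $K+1$ members. The label thus has size at most $2K+2$.

Finally, let $t$ be in Class 3 and let $g$ be usable for $A_t$. Then $O_K\subseteq T_t\subseteq A_t$. Every $s\in J\setminus P_K$ contains an index of $O_K$, so $A_t\cap N_s=\{i\}$ implies $i\in O(g)$. Hence $g$ spoils no link at $t$. □

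### 3.3. THE MAIN THEOREM

**THEOREM 1.** *If any two scenarios have at most one first-stage variable in common, then*

$$|E|\le2\nu+O(r\log\nu). \tag{12}$$

*Consequently $\operatorname{xc}(Z)\ge c_0|E|/\log\nu$ for an absolute constant $c_0>0$.*

*Proof.* Use the labels of Proposition 3. By (9), for $i\in A_t$ the set $\Lambda(i)$ consists of all scenarios other than $t$ that contain $i$.

Fix $i$. For each $t$ such that $i\in A_t$ and $i$ is not forced, there is a vector $\omega_t\in W_i$ with

$$\varphi_{it}(\omega_t)\ne0,\qquad\varphi_{is}(\omega_t)=0\quad\text{for all other $s$ containing } i.$$

These vectors are linearly independent, as one sees by applying $\varphi_{it}$ to a linear relation among them. There are therefore at most $\dim W_i$ such scenarios $t$.

Together with Proposition 2, this shows that for every outcome of the random sets,

$$\sum_t|A_t|\le\Delta+(\text{number of spoiled links}).$$

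Taking expectations and using (8) and Proposition 3 gives

$$|E|/2\le\nu+r(2K+2+C).$$

This is (12). The last assertion follows from (4) and (6). □

**REMARK 1.** Each outcome in the proof involves only the $S$ vectors $\sigma_{A_t}$, and any $S$ fixed vectors can be generated by $S$ generators. It is essential that the sets $A_t$ are drawn after the formulation has been fixed.

**COROLLARY 1.** *Let the sets $N_s$ be the lines of a projective plane of order $q$, so that $n=S=q^2+q+1$. Each of the following requires $\Omega(n^{3/2}/\log n)$ inequalities, and $O(n^{3/2})$ suffice:*

(a) *an extended formulation of $Z$, or equivalently of the stable set polytope of the incidence graph;*

(b) *an extended formulation of the edge polytope of that graph;*

(c) *a linear program with fixed matrix and objective, and with right-hand side affine in $(x,u)$, whose optimal value on $[0,1]^{2n}$ is the convex envelope of the expected recourse cost at binary points, where each scenario $s$ has been given one additional first-stage variable $u_s$ of its own.*

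*Proof.* Condition (9) holds and $|E|=(q+1)n$. This gives (a).

For (b), denote the coordinates of the edge polytope by $\xi_i$ and $\zeta_s$. The inequality

$$\sum_{i\in A}\xi_i\le\sum_{s:\,N_s\cap A\ne\emptyset}\zeta_s$$

is valid and has slack $\sigma_A(i,s)$ at the vertex corresponding to $(i,s)$. The extension complexity is thus at least $r$, and (12) applies. It is at most the number $|E|$ of vertices.

For (c), Proposition 1 applied to the enlarged problem gives the upper bound, and shows that the envelope is

$$\sum_sp_s\max\Big\{u_s,\ \max_{i\in N_s}x_i\Big\}.$$

This is at least $\sum_sp_su_s$, with equality exactly when $(x,u)\in Z$. Adjoin to the given linear program the bounds on $(x,u)$ and the equation stating that its objective equals $\sum_sp_su_s$. The result is an extended formulation of $Z$ with $4n$ additional inequalities, and (a) applies. □

**REMARK 2.** By part (b), the exponent $c$ in the reduction of Hrubeš and Talebanfard (2021) is at least $3/2$. A bound for all bipartite edge polytopes therefore cannot, through that reduction, give general 0–1 polytopes an exponent below $3/4$.

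## 4. Scenarios with larger overlaps

### 4.1. AN EXTENSION OF THE LOWER BOUND

Let $h\ge2$ and $\lambda\ge1$ be integers. In this subsection we replace (9) by the following conditions.

* **(H1)** No $h$ scenarios have $h$ first-stage variables in common.
* **(H2)** Any two scenarios have at most $\lambda$ variables in common, and any two variables lie together in at most $\lambda$ scenarios.

Fix $\varepsilon\in(0,1)$. Implied constants in this subsection depend only on $h$ and $\varepsilon$. Put $\eta=\nu^{-\varepsilon}$, and assume that $\nu\ge3$ is so large that $e\eta\le\nu^{-\varepsilon/2}$. Let $A_t$ now include each index of $N_t$ independently with probability $\theta=\eta/\lambda$.

We need one probability estimate. Let $J$ be a nonempty set of scenarios with $t\notin J$. Let $B\subseteq N_t$, and suppose that each index of $B$ lies in at most $b$ scenarios of $J$, where $b>0$. Then

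$$\Pr[A_t\cap B\text{ meets }N_s\text{ for all }s\in J]\le(e\eta)^{|J|/b}. \tag{13}$$

To see this, let $X=b^{-1}\sum_{i\in A_t\cap B}|\{s\in J:i\in N_s\}|$. This is a sum of independent variables in $[0,1]$, with mean at most $\eta|J|/b$ by (H2). The event in (13) implies $X\ge|J|/b$. Now apply the Chernoff bound $\Pr[X\ge a]\le(e\,\mathbb EX/a)^a$.

**PROPOSITION 4.** *Under (H1) and (H2), each generator has a label of size $O(1)$, independent of the sets $A_t$, with which it spoils $O(1)$ links in expectation.*

*Proof.* Let $\kappa=\lceil2/\varepsilon\rceil$. Call an index *heavy* for a set $J$ of scenarios if it lies in more than $|J|/(2\kappa)$ of them. By the theorem of Kővári et al. (1954), a bipartite graph of density at least $1/(2\kappa)$ contains $K_{h,h}$ if both sides are large enough. Hence (H1) gives a constant $L\ge2$ such that every $J$ with $|J|\ge L$ has fewer than $L$ heavy indices.

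Build a tree of scenario sets with root $J(g)$. A node with fewer than $L$ scenarios is a *small leaf*. Any other node $J$ at depth less than $\kappa$ has one child for each heavy index $i$. This child is obtained by deleting the scenarios that contain $i$, and the edge to it is marked $i$. The tree has $O(1)$ nodes, and the marks along any path are distinct. Let $O(g)$ be the set of all marks, and let $P(g)$ be the union of the small leaves.

Suppose that $g$ is usable for $A_t$. Starting at the root, follow edges marked by members of $A_t$ for as long as possible. If the walk ends at a small leaf, then each scenario of $J(g)\setminus P(g)$ contains an index of $O(g)\cap A_t$. In that case no link at $t$ is spoiled.

Otherwise one of two events has occurred.

* All marks on some path of length $\kappa$ lie in $A_t$. For a given path, this has probability at most $\theta^\kappa$.
* For some node $J$ with $|J|\ge L$, the set $A_t$ meets every scenario of $J$ but contains no heavy index. For a given node, this has probability at most $(e\eta)^\kappa$, by (13) applied to $J\setminus\{t\}$ with $b=|J|/(2\kappa)$.

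Thus $g$ spoils a link at $t$ with probability $O(\eta^\kappa)=O(\nu^{-2})$. There are at most $\nu^2$ links. □

The set $\Lambda(i)$ is now random, so forcing needs a further argument. We adapt the contraction method of Karger (1993) and the decomposition used for linear codes by Khanna et al. (2024). Put $M=\lambda\lceil10/\varepsilon\rceil$.

**PROPOSITION 5.** *Assume (H2), and fix the labels and an index $i$. For all but at most $M\dim W_i$ scenarios $t$ containing $i$,*

$$\Pr[\,i\text{ is forced for }(t,A_t)\mid i\in A_t\,]\ge1/2.$$

*Proof.* Start with the set $\Gamma$ of all scenarios containing $i$. Write $V_0$ for the common kernel of the maps $\varphi_{is}$, $s\in\Gamma$. The *support* of a vector or subspace of $W_i$ is the set of $s\in\Gamma$ for which $\varphi_{is}$ does not vanish on it.

While some subspace $V\supsetneq V_0$ has support of size at most $M\dim(V/V_0)$, delete that support from $\Gamma$. The new common kernel contains $V$, so at most $M\dim W_i$ scenarios are deleted in all. When the process stops, pass to $W_i/V_0$ and let $d$ be its dimension. Every nonzero subspace $V$ of this quotient satisfies

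$$|\operatorname{supp}V|>M\dim V. \tag{14}$$

In particular, $d\le\nu$.

We claim that, for each integer $a\ge1$, the vectors have at most $\nu^{2a}$ distinct supports of size at most $aM$. Start with $V$ equal to the whole space. While $\dim V>a$, choose $s$ uniformly from $\operatorname{supp}V$ and replace $V$ by $V\cap\ker\varphi_{is}$. By (14), a fixed vector with support of size at most $aM$ remains in $V$ with probability at least

$$\prod_{j=a+1}^{d}\Big(1-\frac aj\Big)\ge\nu^{-a}.$$

The vectors in the final space have at most $\nu^a$ distinct supports. Indeed, the support of a vector is determined by the intersection of this space with all the kernels that contain the vector, and at most $a$ kernels suffice to define that intersection. Taking expectations proves the claim.

Let $t\in\Gamma$ and condition on $i\in A_t$. If $i$ is not forced, some vector has a support $F$ that contains $t$ and avoids $\Lambda(i)$. Then $A_t\setminus\{i\}$ meets every scenario of $F\setminus\{t\}$. By (14), $aM<|F|\le(a+1)M$ for some integer $a\ge1$.

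All scenarios of $F$ contain $i$, so by (H2) any other index lies in at most $\lambda$ of them. Applying (13) with $B=N_t\setminus\{i\}$ and $b=\lambda$, we find that the probability of failure is at most

$$\sum_{a\ge1}\nu^{2(a+1)}(e\eta)^{aM/\lambda}\le\sum_{a\ge1}\nu^{4a}\nu^{-5a}\le\frac12 .\qquad\square$$

**THEOREM 2.** *For every $h\ge2$ and $\varepsilon\in(0,1)$ there is a constant $c(h,\varepsilon)>0$ such that (H1) and (H2) imply*

$$\operatorname{xc}(Z)\ge c(h,\varepsilon)\,\frac{|E|}{\lambda\,\nu^{\varepsilon}}.$$

*Proof.* Bounded values of $\nu$ are covered by decreasing the constant. Otherwise use the labels of Proposition 4, for which (8) gives $\Delta=O(\nu+r)$.

By Proposition 5, the expected number of forced links is at least $\theta(|E|-M\Delta)/2$. By Propositions 2 and 4, it is at most $\Delta+O(r)$. Since $\theta M=O(1)$, we obtain $\theta|E|=O(\nu+r)$. Now apply (4) and (6). □

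### 4.2. A FORMULATION THAT SHARES CUTS

Condition (H1) alone rules out the large savings of Example 1, but it does not rule out all sharing. The following construction combines a decomposition like that of Hrubeš and Talebanfard (2021, Remark 9), who treat stable sets of size two, with the two-level hashing of Fredman et al. (1984).

**THEOREM 3.** *Let $1\le k\le\nu$. Suppose that there is a link between any $k+1$ first-stage variables and any $k+1$ scenarios. Then $\operatorname{xc}(Z)=O(\nu k^2\log^5\nu)$.*

*Proof.* We first construct a family $\mathcal H$ of $O(k^2\log^5\nu)$ subsets of $I$ with the following property. For every $A\subseteq I$ with $|A|\le k$, the set $I$ can be partitioned into members of $\mathcal H$, each containing at most one element of $A$.

Let $b=\lceil\log k\rceil+4$. A random map from $I$ to $k$ buckets places $b$ elements of $A$ in some bucket with probability at most $k/b!\le1/2$. There are at most $\nu^k$ sets $A$. Hence some list of $O(k\log\nu)$ maps includes, for every $A$, one that places fewer than $b$ of its elements in each bucket.

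Similarly, a random map to $b^2$ values is injective on a given set of at most $b$ elements with probability at least $1/2$. Some list of $O(b\log\nu)$ such maps therefore includes an injective one for every set of that size. Let $\mathcal H$ consist of all intersections of a fiber of a map in the first list with a fiber of a map in the second. It has the stated size. The required partition is obtained by choosing the first map for $A$, and then a second map separately for each bucket.

For $H\in\mathcal H$, $a\in H$, and each scenario $t$, define vectors on $E$ by

$$g^{a,H}(i,s)=\mathbf 1[a\in N_s,\ i\in H\setminus\{a\}],\qquad \bar g^{\,t,H}(i,s)=\mathbf 1[s=t,\ i\in H].$$

If $|A|\le k$ and $\mathcal H_A$ is its partition, then

$$\sigma_A=\sum_{H\in\mathcal H_A}\Bigg(\sum_{a\in A\cap H}g^{a,H}+\sum_{\substack{t:\ A\cap N_t\ne\emptyset\\ A\cap N_t\cap H=\emptyset}}\bar g^{\,t,H}\Bigg). \tag{15}$$

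To check (15), take a link $(i,s)$ with $i\in H$. If $A\cap N_s\cap H=\{a\}$, both sides equal $\mathbf 1[i\ne a]$. If that intersection is empty, then $i\notin A$, and both sides equal $\mathbf 1[A\cap N_s\ne\emptyset]$.

Now take any vertex of $Z$, and put $A=\{i:x_i=1\}$ and $T=\{s:y_s=0\}$. There is no link between $A$ and $T$, so one of them has at most $k$ elements. The slack at $(i,s)$ is

$$1-\mathbf 1[i\in A]-\mathbf 1[s\in T].$$

If $|A|\le k$, this vector is $\sigma_A$ plus the indicators of some whole scenario blocks, and so is generated by the vectors above. If $|T|\le k$, use the same construction with the two sides of the graph exchanged. Adding $\nu$ generators for the bounds in (3) and applying the factorization theorem completes the proof. □

**COROLLARY 2.** *Fix $\alpha\in(0,1)$. Let $S=n$, and let each link be present independently with probability $n^{-\alpha}$. With probability tending to one, $|E|=n^{2-\alpha+o(1)}$ and*

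$$n^{\min\{2-\alpha,\ 1+\alpha\}-o(1)}\le\operatorname{xc}(Z)\le n^{\min\{2-\alpha,\ 1+2\alpha\}+o(1)}.$$

*Thus sharing saves only a factor $n^{o(1)}$ when $\alpha\ge1/2$, and saves a power of $n$ when $\alpha<1/3$.*

*Proof.* By Chernoff bounds, with probability tending to one there are no isolated nodes, $|E|$ is as stated, and (H2) holds with $\lambda=O(n^{1-2\alpha}+\log n)$. For a fixed integer $h>2/\alpha$, condition (H1) fails with probability at most $n^{2h-\alpha h^2}=o(1)$. Theorem 2, with $\varepsilon$ arbitrarily small, gives the lower bound.

For $k=\lceil3n^\alpha\ln n\rceil$, the probability that some $k$ variables and $k$ scenarios have no link is at most $n^{2k}\exp(-n^{-\alpha}k^2)=o(1)$. Theorem 3 and (4) give the upper bound. □

**REMARK 3.** For $\alpha<1/3$, these instances satisfy (H1) with a constant $h$ and still admit a polynomial saving. The theorem of Mehlhorn and Pippenger therefore has no analogue for linear formulations, and some dependence on the overlaps is necessary in Theorem 2.

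## 5. Summary and conclusions

For fixed-charge recourse in which any two scenarios have at most one first-stage variable in common, convexifying the scenarios one at a time is optimal up to a logarithmic factor among all linear representations of the convex hull. This holds for arbitrary auxiliary variables and arbitrary real coefficients. In particular, stable set polytopes of bipartite graphs with $\nu$ nodes can require $\Omega(\nu^{3/2}/\log\nu)$ inequalities. For sufficiently dense random scenarios, by contrast, shared variables replace all but a polynomially small fraction of the cuts.

The lower bounds concern exact descriptions of the hull or of the convex envelope. They do not cover approximations, or linear programs that are required to give the correct value only at binary first-stage points.

Three questions remain open. The first is whether the logarithm in Theorem 1 can be removed. The second is the exact exponent for random scenarios when $\alpha<1/2$. The third is the worst-case exponent over all bipartite graphs, which Corollary 1 places between $3/2$ and $2$.

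## References

Aprile, M., Y. Faenza, S. Fiorini, T. Huynh, and M. Macchia (2017), Extension Complexity of Stable Set Polytopes of Bipartite Graphs. In *Graph-Theoretic Concepts in Computer Science*, Springer, 75–87.

Carøe, C.C. and J. Tind (1997), A Cutting-Plane Approach to Mixed 0-1 Stochastic Integer Programs. *European Journal of Operational Research* **101**, 306–316.

Fiorini, S., V. Kaibel, K. Pashkovich, and D.O. Theis (2013), Combinatorial Bounds on Nonnegative Rank and Extended Formulations. *Discrete Mathematics* **313**, 67–83.

Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf (2015), Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *Journal of the ACM* **62**(2), Article 17.

Fredman, M.L., J. Komlós, and E. Szemerédi (1984), Storing a Sparse Table with O(1) Worst Case Access Time. *Journal of the ACM* **31**, 538–544.

Gade, D., S. Küçükyavuz, and S. Sen (2014), Decomposition Algorithms with Parametric Gomory Cuts for Two-Stage Stochastic Integer Programs. *Mathematical Programming* **144**, 39–64.

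Hrubeš, P. and N. Talebanfard (2021), On the Extension Complexity of Polytopes Separating Subsets of the Boolean Cube. arXiv:2105.11996.

Karger, D.R. (1993), Global Min-Cuts in RNC, and Other Ramifications of a Simple Min-Cut Algorithm. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 21–30.

Khanna, S., A. Putterman, and M. Sudan (2024), Code Sparsification and Its Applications. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Kővári, T., V.T. Sós, and P. Turán (1954), On a Problem of K. Zarankiewicz. *Colloquium Mathematicum* **3**, 50–57.

Liu, M. (2026), Unbounded Savings in the Extension Complexity of Cartesian Products. arXiv:2611.33631.

Mehlhorn, K. (1979), Some Remarks on Boolean Sums. *Acta Informatica* **12**, 371–375.

Nechiporuk, E.I. (1969), On a Boolean Matrix. *Problemy Kibernetiki* **21**, 237–240.

Pippenger, N. (1980), On Another Boolean Matrix. *Theoretical Computer Science* **11**, 49–56.

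Rothvoss, T. (2013), Some 0/1 Polytopes Need Exponential Size Extended Formulations. *Mathematical Programming* **142**, 255–268.

Sen, S. and J.L. Higle (2005), The C³ Theorem and a D² Algorithm for Large Scale Stochastic Mixed-Integer Programming: Set Convexification. *Mathematical Programming* **104**, 1–20.

Sherali, H.D. and B.M.P. Fraticelli (2002), A Modification of Benders' Decomposition Algorithm for Discrete Subproblems: An Approach for Stochastic Programs with Integer Recourse. *Journal of Global Optimization* **22**, 319–342.

Yannakakis, M. (1991), Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences* **43**, 441–466.
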